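\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{Normalization and Identification in Matching Models with Full
Assignment, with Applications to Imperfectly Transferable Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a matching model with full assignment, the population determines the
equilibrium only up to a normalization. We ask when the normalization affects
the matching, and what can be learned if it is unknown and neither singles nor
transfers are observed. Types are finite in number, and matching functions are
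continuous and strictly increasing. With at least two types on each side and a
standard boundary condition, the normalization never affects the matching if
and only if utility is transferable in an ordinal sense. With at least four
types on each side, we give a necessary and sufficient condition for
nonparametric identification from continuous variation across markets: the
model must remain nowhere transferable after any two types are deleted.
Matching functions and fixed effects are then identified on the observed range
up to increasing relabelings, except for one type whose fixed effect is set by
the normalization. In logit models, this recovers bargaining frontiers and the
division of utility up to type-specific constants. For linear or harmonic logit
models with pair-specific parameters, three generic markets suffice once
observations outnumber free parameters, and two do not.
\end{abstract}

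\section{Introduction}

This paper asks what data on matched pairs reveal about a two-sided market. In
the full assignment framework of Chen, Choo, Galichon and Weber (2023, CCGW
hereafter), the mass of matches between types $x$ and $y$ is
\begin{equation}\label{eq:model}
\mu_{xy}=M_{xy}(a_x,b_y),
\end{equation}
and the fixed effects $(a,b)$ adjust until everyone is matched. CCGW prove that
every population has a curve of equilibria, on which a normalization selects
one point. In the leading examples, moving along this curve shifts utility from
one side of the market to the other.

Two difficulties arise in applications. First, the analyst rarely knows which
point is selected, and the point may vary across markets. Second, the
identification theorem of CCGW requires observed transfers and bargaining
frontiers of known shape. If only $\mu$ is observed, both the function and its
two arguments in \eqref{eq:model} are unknown.

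We show that the first difficulty is the means of resolving the second. When
utility is not transferable, a shift between the two sides changes the pattern
of matches. A few types then suffice to reveal the shift, and different groups
of types must reveal the same one.

{\bf Contributions.}
There are four sets of results. All concern finitely many types, at least two
on each side, and continuous, strictly increasing matching functions that are
the same in every market.

First, under the boundary condition of CCGW, the normalization is irrelevant
for the matching at every population if and only if
$M_{xy}(a,b)=F_{xy}(f_x(a)+f_y(b))$ for increasing functions $F_{xy},f_x,f_y$
(theorem \ref{th:norm}). We call this property transferability.

Second, and centrally, we characterize the models that are identified without
singles, transfers, a functional form or a known normalization (theorem
\ref{th:id}). Let there be at least four types on each side. Suppose that,
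across markets, the fixed effects of all types but one range over an open box,
and that true and candidate fixed effects vary continuously. The fixed effects
and matching functions of these types are identified from every such family of
markets, up to relabeling, if and only if deleting two types never leaves a
model that is transferable on some box. For analytic models with the boundary
condition, the selection of equilibria can be arbitrary and the conclusion
extends beyond the observed range (theorem \ref{th:analytic}).

Third, we describe the local restrictions that the model places on smooth data.
Under rank conditions, one restriction on first derivatives is sufficient for
the data to come from some model (theorem \ref{th:test}).

Fourth, we specialize to logit models with imperfectly transferable utility.
The relabelings become additive constants, so frontiers and utilities are
recovered in cardinal terms (corollary \ref{cor:logit}). In analytic families
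with $k$ parameters per pair, strictly curved frontiers and no transferable
$2\times2$ submarket, $9k+1$ generic markets suffice for any number of types,
at least three on each side (theorem \ref{th:finite}). For linear and harmonic
models with $I\times J$ types and $(I-2)(J-2)>4$, the exact number of generic
markets needed is three (theorem \ref{th:three}).

{\bf Related Literature.}
The closest work is CCGW, which builds on Berry, Gandhi and Haile (2013). CCGW
remark that opposite shifts of the two sides' fixed effects preserve the
matching only with transferable utility. Theorem \ref{th:norm} treats all
changes of normalization, including nonlinear ones. N\"oldeke and Samuelson
(2018) study the analogous initial condition in models without taste shocks.
Chiappori and Gugl (2020) study transferability as an ordinal property of
household preferences.

A second literature concerns identification. With transferable utility and
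known taste distributions, one market identifies the joint surplus (Choo and
Siow 2006; Galichon and Salani\'e 2022). Without singles, it does so up to
additive type effects; see Chiappori, Nguyen and Salani\'e (2026). In the logit
model of Galichon, Kominers and Weber (2019), and in Mourifi\'e and Siow
(2021), the arguments of the matching function are masses of singles. When
these are observed, variation across markets traces out the function directly.
Here the arguments are latent. Berry and Haile (2014) recover latent indices in
demand systems by using instruments. We use only the exclusion restrictions in
\eqref{eq:model}.

Finally, the proofs use the separability theorem of Gorman (1968). The geometry
behind theorem \ref{th:three} is that of the pinned incidence systems of
Sitharam, Tarifi and Wang (2014), who study generic local rigidity. We need
global uniqueness and prove it directly.

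{\bf Organization of the paper.}
Section \ref{sec:general} contains the general results. Section \ref{sec:logit}
applies them to bargaining frontiers, and section \ref{sec:few} to finitely
many markets. Section \ref{sec:conclusion} discusses their limits. Appendix
\ref{app:add} states auxiliary results, and appendix \ref{app:proofs} contains
the proofs.

\section{General Framework}\label{sec:general}

Let $\X$ and $\Y$ be disjoint finite sets of types, each with at least two
elements. Put $\Z=\X\cup\Y$ and $N=|\Z|$. A \emph{model} $M$ consists of
functions $M_{xy}:\R^2\to(0,\infty)$. For fixed effects $p=(a,b)\in\R^{\Z}$,
the \emph{matching} $M(p)$ is the matrix \eqref{eq:model}.

A \emph{population} is a positive vector $q=(n,m)$ with
$\sum_xn_x=\sum_ym_y$. The set of populations has dimension $N-1$. The vector
$p$ is an \emph{equilibrium} for $q$ if $M(p)$ has row sums $n$ and column sums
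$m$.

\begin{assumption}\label{as:mono}
Each $M_{xy}$ is continuous and strictly increasing in each argument.
\end{assumption}

\begin{assumption}\label{as:limits}
With either argument fixed, $M_{xy}$ tends to $0$ and to $+\infty$ as the other
argument tends to $-\infty$ and to $+\infty$, respectively.
\end{assumption}

Every model in this paper satisfies assumption \ref{as:mono}. Assumption
\ref{as:limits} is imposed only where stated. Under both, corollary 3 of CCGW
gives a unique equilibrium for each population and each admissible
normalization $\psi(-a,b)=K$. In particular:
\begin{equation}\label{eq:ccgw}
\text{for all $q$, $w\in\Z$ and $c\in\R$, exactly one equilibrium for $q$ has
$p_w=c$.}
\end{equation}

A \emph{submarket} is a set $T\subseteq\Z$ with at least two types on each
side. We write $M_T(p_T)$ for the corresponding submatrix. A \emph{block} is a
submarket with exactly two types on each side. A \emph{box} is a product of
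nonempty open intervals, which may be unbounded. A model is \emph{analytic} if
each $M_{xy}$ is real analytic with positive partial derivatives.

\begin{definition}[Transferability]
A submarket $T$ is transferable on a box $B\subseteq\R^T$ if there are
continuous, strictly increasing functions $f_w$ and $F_{xy}$ such that
\begin{equation}\label{eq:tu}
M_{xy}(a_x,b_y)=F_{xy}\big(f_x(a_x)+f_y(b_y)\big)
\end{equation}
on $B$ for all pairs $xy$ in $T$. It is nowhere transferable if there is no
such box.
\end{definition}

The function $f_w$ must be the same for all partners of $w$. The model of Choo
and Siow (2006), $M_{xy}=\exp((\phi_{xy}+a_x+b_y)/2)$, is transferable.

For continuously differentiable models with positive partial derivatives, there
is a simple check. Let $g_{xy}=\partial_bM_{xy}/\partial_aM_{xy}$. Under
\eqref{eq:tu}, three masses of a block determine the fourth, so the Jacobian of
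the block is singular. A vector $(u,v)\neq0$ in its kernel gives
$g_{xy}=-u_x/v_y$ on the block. Hence $T$ is nowhere transferable if the matrix
$g_T$ has rank at least two on a dense set. In an analytic model, rank at least
two at a single point is enough.

\subsection{Normalization}

\begin{theorem}\label{th:norm}
Under assumptions \ref{as:mono} and \ref{as:limits}, the following are
equivalent:

(i) for every population, all equilibria have the same matching;

(ii) $\Z$ is transferable on $\R^{\Z}$.
\end{theorem}
\begin{proof} See appendix \ref{pf:norm}. \end{proof}

Outside this class, the effect of the normalization can be large. Take any
curve $t\mapsto\nu(t)$ of positive matchings with the same margins,
parameterized so that each $\log\nu_{xy}$ has Lipschitz constant below $1/2$.
The model $M_{xy}(a,b)=\nu_{xy}(b-a)e^{(a+b)/2}$ satisfies both assumptions.
Its equilibrium $a_x=-t/2$, $b_y=t/2$ has matching $\nu(t)$. Thus the
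normalization alone can turn positive sorting into negative sorting.

\subsection{Identification}

The analyst sees the matchings of a family of markets. A normalization removes
one degree of freedom, so we let the fixed effect of one type be a function of
the others.

\begin{definition}[Identification]\label{def:id}
An observed family for $M$ consists of a type $z$, a box
$B\subseteq\R^{\Z\setminus\{z\}}$ and a continuous function $\zeta:B\to\R$. Its
markets have fixed effects $p=(p_{-z},\zeta(p_{-z}))$ with $p_{-z}\in B$.

A rival is a model $M'$ together with a continuous map $\Phi:B\to\R^{\Z}$ such
that $M'(\Phi(p_{-z}))=M(p)$ in all these markets.

The model $M$ is identified if, for every observed family and every rival,
there are continuous, strictly increasing functions $f_w$ such that
$\Phi_w(p_{-z})=f_w(p_w)$ on $B$ for all $w\ne z$.
\end{definition}

The analyst is not assumed to know $z$, $B$ or $\zeta$. The map $\Phi$ records
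the fixed effects that the rival assigns to each market. It is continuous
whenever these depend continuously on the observed matching.

Identification gives $M'_{xy}(f_x(a_x),f_y(b_y))=M_{xy}(a_x,b_y)$ on $B$ for
$x,y\neq z$. It also means that the data rank any two markets by the fixed
effect of each type $w\neq z$. The relabelings $f_w$ cannot be removed, since
fixed effects have no given units. Nor can $z$ be included in general: if $p_z$
is constant, the effect of changing it is never seen.

Observed families arise from variation in populations. Suppose that assumption
\ref{as:limits} holds, that the populations fill an open set, and that a fixed
admissible normalization is strictly monotone in $p_z$. By uniqueness and
invariance of domain, $p_{-z}$ fills an open set, on which $p_z$ is continuous.
If all populations are observed under $\sum_yb_y-\sum_xa_x=0$, then
$B=\R^{N-1}$ and every type can serve as $z$. Identification then covers the
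whole model.

\begin{assumption}\label{as:main}
There are at least four types on each side, and every submarket obtained by
deleting two types is nowhere transferable.
\end{assumption}

\begin{theorem}\label{th:id}
Let $M$ satisfy assumption \ref{as:mono} and have at least four types on each
side. Then $M$ is identified if and only if assumption \ref{as:main} holds. The
same is true if $M$ and its rivals are required to satisfy assumption
\ref{as:limits}.
\end{theorem}
\begin{proof} See appendix \ref{pf:id}. \end{proof}

The two deletions have different roles. One removes the type $z$ that absorbs
the normalization. The other removes a type $v$ whose fixed effect we vary.
This variation leaves the matches among the remaining types unchanged. If a
rival moves their fixed effects nonetheless, it has a spare degree of freedom,
and we show that this forces the remaining submarket to be transferable on some
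box. Otherwise the rival's fixed effect for $w$ is independent of $p_v$ for
every $v\ne w$.

For analytic models, we can drop every requirement on how equilibria are
selected.

\begin{theorem}\label{th:analytic}
Let $M$ and $M'$ be analytic models satisfying assumption \ref{as:limits}, and
let $M$ satisfy assumption \ref{as:main}. Suppose that they have a common
equilibrium matching at each population in a set of positive Lebesgue measure.
Then there are a type $z$ and increasing bijections $f_w:\R\to\R$ such that
\[
M'_{xy}(f_x(a),f_y(b))=M_{xy}(a,b)
\qquad\text{for all $(a,b)\in\R^2$ and all $x,y\ne z$.}
\]
\end{theorem}
\begin{proof} See appendix \ref{pf:analytic}. \end{proof}

\subsection{Testable Implications}

Let $q\mapsto\mu(q)$ be a smooth map on an open set of populations, where
$\mu(q)$ is a positive matrix with margins $q$. Suppose it comes from a smooth
model with positive partial derivatives and smoothly selected equilibria. The
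chain rule then gives
\begin{equation}\label{eq:frame}
d\mu_{xy}=\rho_{xy}\,\omega_x+\sigma_{xy}\,\omega_y,
\qquad \rho_{xy},\sigma_{xy}>0,
\end{equation}
with one covector $\omega_w=dp_w$ for each type. This is an algebraic
restriction on the Jacobian at each population. One might expect a further
condition to be needed to make the $\omega_w$ proportional to gradients. Under
the following rank conditions, none is.

\begin{theorem}\label{th:test}
Suppose that \eqref{eq:frame} holds near $q^\circ$ for some smooth positive
functions $\rho_{xy},\sigma_{xy}$ and some smooth one-forms $\omega_w$. Let
there be at least five types on each side, and suppose that at $q^\circ$:

(i) $\omega_x$ and $\omega_y$ are linearly independent for every pair $xy$;

(ii) the matrix $(\sigma_{xy}/\rho_{xy})$ has rank at least two after any three
types are deleted.

Then there are a model $M$ satisfying assumptions \ref{as:mono} and
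\ref{as:limits} and a smooth map $q\mapsto p(q)$ with $\mu(q)=M(p(q))$ near
$q^\circ$.
\end{theorem}
\begin{proof} See appendix \ref{pf:test}. \end{proof}

\section{Application 1: Bargaining Frontiers in Logit Models}\label{sec:logit}

\subsection{Framework}

In Galichon, Kominers and Weber (2019), a pair $xy$ chooses systematic
utilities on a frontier $D_{xy}(U,V)=0$, where
$D_{xy}(U+t,V+t)=D_{xy}(U,V)+t$. With logit taste shocks, the matching function
is $M_{xy}(a,b)=\exp(-D_{xy}(-a,-b))$. Accordingly, we call a model
\emph{logit} if
\begin{equation}\label{eq:logit}
M_{xy}(a+t,b+t)=e^tM_{xy}(a,b)\qquad\text{for all }a,b,t.
\end{equation}
The utilities after transfers are $U_{xy}=\log\mu_{xy}-a_x$ and
$V_{xy}=\log\mu_{xy}-b_y$. A frontier is \emph{strictly curved} if it has no
three collinear points, as when the bargaining set is strictly convex.

\subsection{Normalization and Identification}

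\begin{corollary}\label{cor:norm}
In a logit model satisfying assumption \ref{as:limits}, the normalization never
affects the matching if and only if there are constants $\lambda_w>0$ and
$\phi_{xy}$ with
\[
\log M_{xy}(a,b)=\frac{\lambda_xa+\lambda_yb}{\lambda_x+\lambda_y}+\phi_{xy}.
\]
\end{corollary}
\begin{proof} See appendix \ref{pf:cornorm}. \end{proof}

\begin{corollary}\label{cor:logit}
Let $M$ be a logit model satisfying assumption \ref{as:main}.

(i) For every observed family and every logit rival, there are constants $c_w$
such that $\Phi_w(p_{-z})=p_w+c_w$ on $B$ for all $w\neq z$.

(ii) Let $M$ be analytic. Let $M'$ be an analytic logit model that shares an
equilibrium matching with $M$ on a set of populations of positive measure. Then
there are a type $z$ and constants $c_w$ with
$M'_{xy}(a+c_x,b+c_y)=M_{xy}(a,b)$ on $\R^2$ for all $x,y\ne z$.

(iii) In (ii), suppose also that the frontiers of $M$ are strictly curved. For
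almost every population, any equilibria $p$ of $M$ and $p'$ of $M'$ with the
same matching satisfy $p'_w=p_w+c_w$ for all $w\neq z$.
\end{corollary}
\begin{proof} See appendix \ref{pf:corlogit}. \end{proof}

In part (i), the rival's utilities are $U_{xy}-c_x$ and $V_{xy}-c_y$ in every
market, for $x,y\neq z$. The data therefore determine the visited part of each
of these frontiers, and the point chosen on it, up to the origin of each type's
utility. Frontiers may be kinked or nonconvex.

\subsection{Examples}

\noindent\textbf{a) Linear frontiers.} Let
\begin{equation}\label{eq:linear}
\log M_{xy}(a,b)=\lambda_{xy}a+(1-\lambda_{xy})b+\phi_{xy},
\qquad 0<\lambda_{xy}<1.
\end{equation}
Assumption \ref{as:main} holds if the matrix $((1-\lambda_{xy})/\lambda_{xy})$
has rank at least two after any two types are deleted.

\medskip
\noindent\textbf{b) Harmonic matching functions.} Example d) of CCGW is
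\begin{equation}\label{eq:harmonic}
M_{xy}(a,b)^{-1}=\tfrac12e^{-a-\alpha_{xy}}+\tfrac12e^{-b-\gamma_{xy}}.
\end{equation}
The same criterion applies to the matrix $(e^{\alpha_{xy}-\gamma_{xy}})$. This
model violates assumption \ref{as:limits}, which corollary \ref{cor:logit} does
not need.

\medskip
\noindent\textbf{c) Other analytic frontiers.} By \eqref{eq:logit}, $g_{xy}$ is
a function of $b_y-a_x$. If a block is transferable on a box, then
$\log g_{xy}+\log g_{x'y'}=\log g_{xy'}+\log g_{x'y}$. Differentiating in $a_x$
and $b_y$ shows that $\log g_{xy}$ is affine. So, with at least four types on
each side, assumption \ref{as:main} holds as soon as $\log g_{xy}$ is not
affine for three pairs involving six distinct types.

\section{Application 2: Finitely Many Markets}\label{sec:few}

Now the analyst observes $L$ matchings $M(p^1),\dots,M(p^L)$. Each pair has its
own parameters in a given logit family. We say that these matchings
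\emph{determine the model} if the following holds. Whenever $M'$ is in the
family and $M'(p'^\ell)=M(p^\ell)$ for all $\ell$, there is $c\in\R^{\Z}$ with
\[
M'(\,\cdot+c)=M(\cdot)
\qquad\text{and}\qquad p'^\ell=p^\ell+c\quad\text{for all }\ell.
\]

\begin{theorem}\label{th:finite}
Consider a family of logit matching functions that is jointly analytic in
$(a,b)$ and a parameter in an open subset of $\R^k$. Let $M$ be a model in this
family with at least three types on each side. Suppose that its frontiers are
strictly curved and that every block is nowhere transferable. If $L\geq9k+1$,
then for almost every $(p^1,\dots,p^L)$ the matchings determine the model.
\end{theorem}
\begin{proof} See appendix \ref{pf:finite}. \end{proof}

The parameterization in theorem 4 of CCGW has $k=2$. Under the conditions of
theorem \ref{th:finite}, nineteen generic markets can therefore replace their
data on transfers. In the two families above, far fewer are needed.

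\begin{theorem}\label{th:three}
Consider either the family \eqref{eq:linear} or the family
\eqref{eq:harmonic}. For almost all parameters and fixed effects:

(i) three matchings determine the model if $(|\X|-2)(|\Y|-2)>4$;

(ii) two matchings do not determine the model, whatever the number of types.
\end{theorem}
\begin{proof} See appendix \ref{pf:three}. \end{proof}

Three markets provide $3|\X||\Y|$ observations. Net of the constants $c$, there
are $2|\X||\Y|+2N$ unknowns. The inequality in part (i) says exactly that
observations outnumber unknowns. It holds, for example, with four types on one
side and five on the other.

Both theorems concern generic fixed effects. Suppose instead that a
normalization makes $p_z$ a continuously differentiable function of $p_{-z}$,
which may be unknown and may differ across markets. If the submarket without
$z$ meets the hypotheses of either theorem, the conclusion holds for that
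submarket at almost all populations. Indeed, the map from $p_{-z}$ to $q$ then
sends null sets to null sets.

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of CCGW, the normalization is irrelevant for the matching
exactly when the model is transferable. When the failure of transferability
survives the deletion of any two types, matching patterns identify the model in
the sense of definition \ref{def:id}.

Our results assume that matching functions are the same across markets and that
masses are observed exactly. They give no rates of estimation. The
characterization does not cover a side with two or three types, and the
cardinal conclusions rely on logit shocks.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their
Applications}. Academic Press.
\item Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and
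invertibility of demand. \emph{Econometrica} 81, 2087--2111.
\item Berry, S. and P. Haile (2014). Identification in differentiated products
markets using market level data. \emph{Econometrica} 82, 1749--1797.
\item Bierstone, E. and P. Milman (1988). Semianalytic and subanalytic sets.
\emph{Publications Math\'ematiques de l'IH\'ES} 67, 5--42.
\item Chen, L., E. Choo, A. Galichon and S. Weber (2023). Existence of a
competitive equilibrium with substitutes, with applications to matching and
discrete choice models. arXiv preprint.
\item Chiappori, P.-A. and E. Gugl (2020). Transferable utility and demand
functions. \emph{Theoretical Economics} 15, 1307--1333.
\item Chiappori, P.-A., D. L. Nguyen and B. Salani\'e (2026). The econometrics
of matching with transferable utility: A progress report. arXiv:2604.16127.
\item Choo, E. and A. Siow (2006). Who marries whom and why. \emph{Journal of
Political Economy} 114, 175--201.
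\item Galichon, A., S. D. Kominers and S. Weber (2019). Costly concessions: An
empirical framework for matching with imperfectly transferable utility.
\emph{Journal of Political Economy} 127, 2875--2925.
\item Galichon, A. and B. Salani\'e (2022). Cupid's invisible hand: Social
surplus and identification in matching models. \emph{Review of Economic
Studies} 89, 2600--2629.
\item Gorman, W. M. (1968). The structure of utility functions. \emph{Review of
Economic Studies} 35, 367--390.
\item Mourifi\'e, I. and A. Siow (2021). The Cobb--Douglas marriage matching
function: Marriage matching with peer and scale effects. \emph{Journal of Labor
Economics} 39, S239--S274.
\item N\"oldeke, G. and L. Samuelson (2018). The implementation duality.
\emph{Econometrica} 86, 1283--1324.
\item Sitharam, M., M. Tarifi and M. Wang (2014). An incidence geometry
approach to dictionary learning. \emph{Proceedings of the Canadian Conference
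on Computational Geometry}.
\end{list}

\appendix
\section{Additional Results}\label{app:add}

We use three known facts.

\medskip
\noindent\textbf{(F1)} (Gorman 1968, theorem 1.) Let $H(r,s,t)$ be continuous
and strictly monotone in each variable on a box. Suppose that the ordering it
induces on $(r,t)$ does not depend on $s$, and that the ordering it induces on
$(r,s)$ does not depend on $t$. Then a continuous, strictly increasing
transform of $H$ is a sum of continuous functions of $r$, of $s$ and of $t$.

\medskip
\noindent\textbf{(F2)} (Pexider's equation; Acz\'el 1966.) Suppose that
$F(f_1(a)+f_2(b))=\tilde F(\tilde f_1(a)+\tilde f_2(b))$ on a box, with all six
functions continuous and strictly increasing. Then
$\tilde f_i=\kappa f_i+d_i$ for constants $d_1,d_2$ and a common $\kappa>0$.

\medskip
\noindent\textbf{(F3)} (See Bierstone and Milman 1988.) The zero set of a real
analytic map is a countable union of analytic manifolds, which we call strata.
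They can be chosen so that a given analytic map has constant rank on each.

\medskip
Given a smooth map from such a zero set to a Euclidean space, call a value
\emph{regular} if, on every stratum, the map is a submersion at every preimage
of that value. By Sard's theorem, almost every value is regular. A smooth local
section passes through every preimage of a regular value.

The first lemma obtains transferability from a dependence among masses.

\begin{lemma}\label{lem:add}
Let $T$ be a submarket containing the pair $x_0y_0$, and let $B\subseteq\R^T$
be a box. Suppose that, for all $x\neq x_0$ and $y\neq y_0$ in $T$, the mass
$\mu_{xy}$ is a function of $(\mu_{x_0y_0},\mu_{x_0y},\mu_{xy_0})$ on $B$. Then
$T$ is transferable on some box. If $B=\R^T$ and assumption \ref{as:limits}
holds, then $T$ is transferable on $\R^T$.
\end{lemma}

The second says that no model can reproduce a nowhere transferable submarket
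with a spare degree of freedom.

\begin{lemma}\label{lem:rigid}
Let $T$ be nowhere transferable for $M$, and let $M'$ be any model. Let
$B\subseteq\R^T$ be a box, and let $\Gamma:B\times[0,1]\to\R^T$ be continuous
with $M'_T(\Gamma(p,s))=M_T(p)$ for all $(p,s)$. Then
$\Gamma(p,0)=\Gamma(p,1)$ for all $p\in B$.
\end{lemma}

Together they give identification when all fixed effects vary freely.

\begin{proposition}\label{prop:core}
Let $T$ have at least three types on each side, and let $T\setminus\{v\}$ be
nowhere transferable for $M$ for every $v\in T$. Let $\Phi:B\to\R^T$ be
continuous on a box $B\subseteq\R^T$, with $M'_T\circ\Phi=M_T$. Then
$\Phi_w(p)=f_w(p_w)$ for continuous, strictly increasing functions $f_w$. If
both models are logit, each $f_w$ is a translation.
\end{proposition}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:add}}

Fix $p^\circ\in B$. We refer to the last sentence of the lemma as the global
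case.

\underline{Step 1: one block.} Consider a block containing $x_0y_0$. Label its
types $1,2$ on each side, with $x_0y_0$ labeled $11$. Put
$(r,s,t)=(\mu_{11},\mu_{12},\mu_{21})$, so that $\mu_{22}=H(r,s,t)$ on $B$.

On the slice $a_1=a_1^\circ$, the map from the other three fixed effects to
$(r,s,t)$ is continuous and injective. It is thus a homeomorphism onto an open
set. The same holds on the slice $b_1=b_1^\circ$. Choose a box $R$ around
$(r^\circ,s^\circ,t^\circ)$ in the images of both slices of $B$. In the global
case, take $R=(0,\infty)^3$.

On the first slice, $r$ determines $b_1$, $s$ determines $b_2$, and $(r,t)$
determines $a_2$. The second slice is symmetric. So, on $R$,
\[
H(r,s,t)=M_{22}\big(a_2(r,t),b_2(s)\big)
        =M_{22}\big(\tilde a_2(t),\tilde b_2(r,s)\big).
\]
Thus $H$ is continuous, strictly decreasing in $r$, strictly increasing in $s$
and $t$, and satisfies the hypotheses of (F1). We obtain continuous, strictly
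increasing functions $h_{ij}$ such that $G_{ij}=h_{ij}\circ M_{ij}$ satisfies
\begin{equation}\label{eq:rect}
G_{11}(a_1,b_1)+G_{22}(a_2,b_2)=G_{12}(a_1,b_2)+G_{21}(a_2,b_1)
\end{equation}
on a box around $p^\circ$, and everywhere in the global case. Subtract
constants so that each $G_{ij}$ vanishes at $p^\circ$.

Varying only $a_i$ in \eqref{eq:rect} shows that $G_{ij}(a_i,b_j^\circ)$ does
not depend on $j$. Call it $f_{x_i}(a_i)$, and define $f_{y_j}(b_j)$
symmetrically. Varying only $a_i$ and $b_j$ then gives
$G_{ij}=f_{x_i}+f_{y_j}$. This is \eqref{eq:tu} for the block.

\underline{Step 2: all blocks.} Intersect the finitely many boxes from step 1.
All functions $f$ vanish at $p^\circ$. By (F2), we can rescale the
representation of each block so that all of them have the same $f_{x_0}$ and
$f_{y_0}$. Two of these blocks that share a type $x\neq x_0$ share the pair
$xy_0$. They agree on $f_{y_0}$, so by (F2) they agree on $f_x$. The same holds
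for $y\neq y_0$. Every pair in $T$ lies in one of these blocks, so
\eqref{eq:tu} holds on $T$. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

Suppose that $\Gamma(p^\circ,0)\ne\Gamma(p^\circ,1)$. These two vectors give
the same matching under $M'_T$. If they agreed at one type, strict monotonicity
would make them agree at all its partners, and then at all types. Hence they
differ at every type.

Fix a pair $x_0y_0$ and a number $c$ strictly between
$\Gamma_{x_0}(p^\circ,0)$ and $\Gamma_{x_0}(p^\circ,1)$. By continuity, $c$
lies between $\Gamma_{x_0}(p,0)$ and $\Gamma_{x_0}(p,1)$ for all $p$ in a box
$B_0$ around $p^\circ$. By the intermediate value theorem, each matching
$\mu=M_T(p)$ with $p\in B_0$ equals $M'_T(a',b')$ for some $(a',b')$ with
$a'_{x_0}=c$.

Given $a'_{x_0}=c$, the masses $\mu_{x_0y_0}$ and $\mu_{x_0y}$ determine
$b'_{y_0}$ and $b'_y$. Then $\mu_{xy_0}$ determines $a'_x$. These three masses
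therefore determine $\mu_{xy}=M'_{xy}(a'_x,b'_y)$ throughout $B_0$. By lemma
\ref{lem:add}, $T$ is transferable for $M$ on some box, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:core}}

Fix $v\in T$ and two values $t_0,t_1$ in the $v$-interval of $B$. Let
$S=T\setminus\{v\}$. The matching $M_S$ does not depend on $p_v$, so lemma
\ref{lem:rigid} applies on $S$ to
\[
\Gamma(p_S,s)=\Phi_S\big(p_S,(1-s)t_0+st_1\big).
\]
It shows that $\Phi_w$ does not depend on $p_v$ for $w\neq v$. Since $v$ is
arbitrary and $B$ is a box, $\Phi_w(p)=f_w(p_w)$. Each $f_w$ is continuous. It
is strictly increasing because $M'_{xy}(f_x(a),f_y(b))=M_{xy}(a,b)$.

Now let both models be logit. Fix $p^\circ\in B$. For $p$ in a small box around
$p^\circ$ and for small $|t|$, put
$\Gamma(p,s)=\Phi(p+st\mathbf1)-st\mathbf1$. By \eqref{eq:logit},
\[
M'_T(\Gamma(p,s))=e^{-st}M_T(p+st\mathbf1)=M_T(p).
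\]
The submarket $T$ is nowhere transferable, since it contains a submarket that
is. Lemma \ref{lem:rigid} gives $f_w(p_w+t)=f_w(p_w)+t$. So $f_w(p_w)-p_w$ is
locally constant on an interval, and hence constant. \qed

\subsection{Proof of Theorem \ref{th:norm}}\label{pf:norm}

Assume (i), and fix a pair $x_0y_0$. Every $p$ is an equilibrium for the
margins of $M(p)$. By \eqref{eq:ccgw} and (i), the same matching is generated
by a vector with $a_{x_0}=0$. As in the proof of lemma \ref{lem:rigid},
$\mu_{xy}$ is then a function of $(\mu_{x_0y_0},\mu_{x_0y},\mu_{xy_0})$ on
$\R^{\Z}$. Lemma \ref{lem:add} gives (ii).

Assume (ii). By assumption \ref{as:limits}, $F_{xy}$ maps the interval
$f_x(a)+f_y(\R)$ onto $(0,\infty)$ for every $a$. Since $F_{xy}$ is injective,
this interval does not depend on $a$. Thus $f_y(\R)=\R$, and likewise
$f_x(\R)=\R$. Given an equilibrium $(a,b)$, the vectors with coordinates
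\[
f_x^{-1}(f_x(a_x)+t),\qquad f_y^{-1}(f_y(b_y)-t),\qquad t\in\R,
\]
all have the same matching. Their $x_0$-coordinate takes every real value. By
\eqref{eq:ccgw}, they are all the equilibria for this population. \qed

\subsection{Proof of Theorem \ref{th:id}}\label{pf:id}

\underline{Part (i): sufficiency.} Given an observed family and a rival, let
$T=\Z\setminus\{z\}$. Then $M'_T\circ\Phi_T=M_T$ on $B$. Under assumption
\ref{as:main}, proposition \ref{prop:core} applies and gives the conclusion.

\underline{Part (ii): necessity.} Suppose that $S=\Z\setminus\{z,v\}$ is
transferable on a box. By symmetry between the sides, assume $v\in\Y$.

Relabeling each fixed effect by an increasing homeomorphism of $\R$ affects
neither identification nor the assumptions. Shrink the box, shift the functions
$f_w$ in \eqref{eq:tu} so that they vanish at an interior point, and extend
them to such homeomorphisms. We may then assume that, for some
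$\varepsilon>0$,
\[
M_{xy}(a,b)=F_{xy}(a+b)
\qquad\text{for $x,y\in S$ and $|a|,|b|<2\varepsilon$.}
\]
Take the observed family with $p_z=0$ and
$B=(-\varepsilon,\varepsilon)^{\Z\setminus\{z\}}$. Define $\Phi=(a',b')$ by
\[
a'_x=a_x-b_v\quad(x\in\X),\qquad
b'_y=b_y+b_v\quad(y\ne v),\qquad b'_v=b_v.
\]
Define $M'$ by
\[
M'_{xy}(a,b)=
\begin{cases}
M_{xy}(a,b) & \text{if } x,y\in S,\\
M_{xv}(a+b,b) & \text{if } y=v,\\
M_{xz}(a+b,0) & \text{if } y=z,\\
M_{zy}(0,a+b) & \text{if } x=z \text{ and } y\neq v.
\end{cases}
\]
This model satisfies assumption \ref{as:mono}, and it satisfies assumption
\ref{as:limits} if $M$ does. We have $a'_x+b'_y=a_x+b_y$ for $y\neq v$, and
$a'_x+b'_v=a_x$. Hence $M'(\Phi(p_{-z}))=M(p)$ on $B$. But for
$x\in S\cap\X$, the value $a'_x$ is not a function of $a_x$. So $M$ is not
identified. \qed

\subsection{Proof of Theorem \ref{th:analytic}}\label{pf:analytic}

\underline{Step 1: an observed family.} Apply (F3) to
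$W=\{(p,p'):M(p)=M'(p')\}$, and map each point of $W$ to the margins of its
matching. The image contains a set of positive measure, so it contains a
regular value.

Through any point of $W$ above a regular value there is a smooth local section
$q\mapsto(p(q),p'(q))$. The map $q\mapsto p(q)$ has rank $N-1$, because $q$ is
a smooth function of $p$. So there is a type $z$ such that $p_{-z}$ is a system
of local coordinates for $q$. This defines an observed family and a rival.
Theorem \ref{th:id} gives $M'_{xy}(f_x(a_x),f_y(b_y))=M_{xy}(a_x,b_y)$ on a
box, for all $x,y\neq z$.

\underline{Step 2: continuation.} Fix $p^\circ$ in the box and a type
$y_0\ne z$. For $x\neq z$, extend $f_x$ to $\R$ through the equation
\[
M'_{xy_0}\big(f_x(a),f_{y_0}(b^\circ_{y_0})\big)=M_{xy_0}(a,b^\circ_{y_0}).
\]
By assumption \ref{as:limits} and the implicit function theorem, this defines
an increasing analytic bijection of $\R$. Extend each $f_y$ in the same way.
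Both sides of the identity in step 1 are now analytic on $\R^2$ and agree on an
open set. Hence they agree everywhere. \qed

\subsection{Proof of Theorem \ref{th:test}}\label{pf:test}

The margins are linear in $\mu$, so the forms $d\mu_{xy}$ span the cotangent
space, which has dimension $N-1$. By \eqref{eq:frame}, so do the $\omega_w$.
Choose $z$ such that $(\omega_w)_{w\ne z}$ is a basis at $q^\circ$. Work in a
neighborhood where this property, (i) and (ii) persist. Exterior
differentiation of \eqref{eq:frame} gives
\begin{equation}\label{eq:ext}
\rho_{xy}\,d\omega_x+\sigma_{xy}\,d\omega_y
=-d\rho_{xy}\wedge\omega_x-d\sigma_{xy}\wedge\omega_y.
\end{equation}

\underline{Step 1: types other than $z$.} Fix distinct $v,v'\neq z$. Let $c_w$
be the coefficient of $\omega_v\wedge\omega_{v'}$ in $d\omega_w$ at a given
point. For $x,y\notin\{z,v,v'\}$, equation \eqref{eq:ext} gives
$\rho_{xy}c_x+\sigma_{xy}c_y=0$. If one of these coefficients were nonzero, all
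would be, and $\sigma_{xy}/\rho_{xy}=-c_x/c_y$ would have rank one. This
contradicts (ii). So, for $w\ne z$, every term of $d\omega_w$ contains
$\omega_w$. That is, $\omega_w\wedge d\omega_w=0$.

\underline{Step 2: the type $z$.} By symmetry, let $z\in\Y$. Step 1 and
\eqref{eq:ext} show that $d\omega_z\wedge\omega_x$ vanishes on the hyperplane
$\ker\omega_z$, for every $x\in\X$. The restrictions of the $\omega_x$ to this
hyperplane span a space of dimension at least four. A two-form whose products
with three independent one-forms all vanish is zero. Thus
$\omega_z\wedge d\omega_z=0$.

\underline{Step 3: the model.} By the Frobenius theorem,
$\omega_w=\kappa_w\,dp_w$ near $q^\circ$, for smooth functions $p_w$ and
$\kappa_w>0$. By (i), $(p_x,p_y)$ is a submersion. By \eqref{eq:frame},
$\mu_{xy}$ is therefore locally a function $\widehat M_{xy}(p_x,p_y)$ with
positive partial derivatives. Let $(\hat a,\hat b)$ be the projection of
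$(a,b)$ on a small closed rectangle centered at
$(p_x(q^\circ),p_y(q^\circ))$. Then
\[
M_{xy}(a,b)=\widehat M_{xy}(\hat a,\hat b)\,e^{(a-\hat a)+(b-\hat b)}
\]
satisfies assumptions \ref{as:mono} and \ref{as:limits} and reproduces the data
near $q^\circ$. \qed

\subsection{Proof of Corollary \ref{cor:norm}}\label{pf:cornorm}

The stated form is transferable, so it is sufficient by theorem \ref{th:norm}.
Conversely, theorem \ref{th:norm} and its proof give \eqref{eq:tu} with each
$f_w$ onto $\R$. For $t\neq0$, equation \eqref{eq:logit} gives a second
representation,
\[
M_{xy}(a,b)=e^{-t}F_{xy}\big(f_x(a+t)+f_y(b+t)\big).
\]
By (F2), $f_w(\cdot+t)=\kappa f_w+d$ for constants depending on $t$ and $w$. If
$\kappa\neq1$, then $f_w(a+t)=f_w(a)$ at the point where
$f_w(a)=d/(1-\kappa)$, which is impossible. So $f_w(a+t)-f_w(a)$ does not
depend on $a$. By continuity, $f_w$ is affine, with some slope $\lambda_w>0$.
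Finally, \eqref{eq:logit} gives
$F_{xy}(s+(\lambda_x+\lambda_y)t)=e^tF_{xy}(s)$, which yields the stated form.
\qed

\subsection{Proof of Corollary \ref{cor:logit}}\label{pf:corlogit}

Part (i) is proposition \ref{prop:core} with $T=\Z\setminus\{z\}$.

For part (ii), step 1 of appendix \ref{pf:analytic} does not use assumption
\ref{as:limits}. Together with part (i), it gives the identity on a box.
Analyticity extends it to $\R^2$.

For part (iii), let $(p,p')\in W$ lie above a regular value. The same argument,
applied at this point, gives a type $\tilde z$ and constants $\tilde c_w$. They
satisfy the identity in (ii) off $\tilde z$, and $p'_w=p_w+\tilde c_w$ for
$w\ne\tilde z$.

A frontier that is invariant under a nonzero translation has three collinear
points. Strict curvature therefore gives $\tilde c_x=c_x$ and $\tilde c_y=c_y$
for all $x,y\notin\{z,\tilde z\}$. This proves the claim for these types. If
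$\tilde z\neq z$, choose a type $w\neq z$ on the side opposite to $\tilde z$.
Since $p'_w=p_w+c_w$, part (ii) and strict monotonicity for this pair give
$p'_{\tilde z}=p_{\tilde z}+c_{\tilde z}$. \qed

\subsection{Proof of Theorem \ref{th:finite}}\label{pf:finite}

\underline{Step 1: small submarkets.} Let $T$ have three types on each side.
Write $\theta'\in\R^{9k}$ for candidate parameters of its nine pairs, and let
\[
W_T=\big\{(\theta',(p_T^\ell,p_T'^\ell)_{\ell\le L}):
M_T^{\theta'}(p_T'^\ell)=M_T(p_T^\ell)\text{ for all }\ell\big\}.
\]
By (F3), choose strata on which the projection to $\theta'$ has constant rank.
Almost every $(p_T^\ell)_\ell\in\R^{6L}$ is a regular value of the projection
to these coordinates.

Take a point of $W_T$ above such a value. Within its stratum, the set with the
same $\theta'$ is a manifold of codimension at most $9k$. On this manifold, the
projection to $(p_T^\ell)_\ell$ has rank at least $6L-9k>5L$ at the given
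point. So the projection to $p_T^\ell$ has rank six for some $\ell$. A local
section gives a continuous map $\Phi$ on a box with
$M_T^{\theta'}\circ\Phi=M_T$. By proposition \ref{prop:core} and analyticity,
$M_T^{\theta'}(\cdot+c^T)=M_T$ on $\R^T$ for some $c^T$.

\underline{Step 2: common constants.} Exclude the null sets of step 1 for the
finitely many $T$. By strict curvature, each pair $xy$ admits at most one
translation taking $M_{xy}$ to $M'_{xy}$. Any two pairs that share a type lie
in a common $T$. So the vectors $c^T$ are restrictions of one vector $c$, and
$M'(\cdot+c)=M$.

\underline{Step 3: fixed effects.} We now have $M(p'^\ell-c)=M(p^\ell)$. Almost
every $p$ is a regular value of the first projection on
$\{(p,\tilde p):M(p)=M(\tilde p)\}$. Through any point above such a $p$ there
is a local section. By proposition \ref{prop:core} and analyticity, this
section is a translation that preserves $M$. By strict curvature, the
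translation is zero, so $\tilde p=p$. Hence $p'^\ell=p^\ell+c$ for all $\ell$,
outside a null set. \qed

\subsection{Proof of Theorem \ref{th:three}}\label{pf:three}

\underline{Step 1: points on segments.} We define vectors in $\R^{L-1}$,
indexed by $\ell=2,\dots,L$. In the family \eqref{eq:linear}, put
\[
A_x=(a_x^\ell-a_x^1)_\ell,\qquad B_y=(b_y^\ell-b_y^1)_\ell,\qquad
P_{xy}=\big(\log(\mu_{xy}^\ell/\mu^1_{xy})\big)_\ell.
\]
In the family \eqref{eq:harmonic}, put
\[
A_x=(e^{a_x^1-a_x^\ell})_\ell,\quad B_y=(e^{b_y^1-b_y^\ell})_\ell,\quad
P_{xy}=(\mu^1_{xy}/\mu^\ell_{xy})_\ell,\quad
\lambda_{xy}=\tfrac12\mu^1_{xy}e^{-a^1_x-\alpha_{xy}}.
\]
In both cases $P_{xy}$ is observed, $0<\lambda_{xy}<1$, and
\begin{equation}\label{eq:segment}
P_{xy}=\lambda_{xy}A_x+(1-\lambda_{xy})B_y.
\end{equation}

The variables $(A,B,\lambda,\mu^1,p^1)$ are a smooth change of coordinates for
the parameters and fixed effects. Changing $p^1$ alone by $c$ gives exactly the
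translation allowed in section \ref{sec:few}. So the matchings determine the
model if and only if $P$ determines $(A,B,\lambda)$ through \eqref{eq:segment}.

Outside a null set, the coordinates of $(A,B,\lambda)$ are algebraically
independent over $\mathbb Q$. We assume this from now on.

\underline{Step 2: two markets.} If $L=2$, each $P_{xy}$ is a number strictly
between $A_x$ and $B_y$. This remains true after any small perturbation of $A$
and $B$, and \eqref{eq:segment} can then be solved for new weights. This proves
(ii).

\underline{Step 3: three markets.} If $L=3$, the points $A_x$ and $B_y$ lie in
the plane, and no three are collinear. Let $(A',B',\lambda')$ also satisfy
\eqref{eq:segment}. Call a type \emph{displaced} if its primed and unprimed
points differ. Call a pair $xy$ \emph{aligned} if both $A'_x$ and $B'_y$ lie on
the line through $A_x$ and $B_y$.

The lines of two pairs that share a type meet only at that type's unprimed
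point. So a displaced type belongs to at most one aligned pair.

Put $I=|\X|$ and $J=|\Y|$. Suppose that $i$ types in $\X$ and $j$ types in $\Y$
are displaced, and that $s$ of these belong to an aligned pair. There are
$iJ+jI-ij$ pairs containing a displaced type. So at least $iJ+jI-ij-s$ pairs
are not aligned.

Let $\mathbb F$ be the field generated by the coordinates of $A$ and $B$. Let
$\mathbb F'$ be obtained by adjoining those of $A'$ and $B'$. If $xy$ is not
aligned, the affine hull of $\{A'_x,B'_y\}$ meets the line through $A_x$ and
$B_y$ only at $P_{xy}$. Hence $P_{xy}$ has coordinates in $\mathbb F'$, and
$\lambda_{xy}\in\mathbb F'$. These weights are algebraically independent over
$\mathbb F$. The transcendence degree $\tau$ of $\mathbb F'$ over $\mathbb F$
therefore satisfies
\[
\tau\ge iJ+jI-ij-s.
\]

On the other hand, a type that is not displaced adds nothing to $\mathbb F$. A
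displaced type adds at most two to the transcendence degree. It adds at most
one if it belongs to an aligned pair, because its primed point then lies on a
line defined over $\mathbb F$. Thus $\tau\le2(i+j)-s$. Combining the two
bounds,
\[
h(i,j):=i(J-2)+j(I-2)-ij\le0.
\]

The function $h$ is affine in each variable, and $h(0,0)=0$. At the other three
corners of $[0,I]\times[0,J]$, it equals $I(J-2)$, $J(I-2)$ and
$(I-2)(J-2)-4$. All three are positive under the hypothesis of (i). So $h$ is
positive on this rectangle except at the origin, and $i=j=0$. Hence $A'=A$ and
$B'=B$, and \eqref{eq:segment} gives $\lambda'=\lambda$. This proves (i). \qed

\end{document}
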